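# Online Transfer Learning: Negative Transfer under Correct Prior Knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Bayesian transfer learning, negative transfer is usually blamed on a prior that misdescribes the tasks. We ask how much negative transfer remains when the prior is correct, meaning that the task parameters are drawn from it. At source sample sizes fixed in advance, large harm is exponentially unlikely. Nevertheless, almost every draw of the tasks can have its own sample sizes at which the harm is arbitrarily large. For regular parametric families with $K$ sources, we determine the worst almost-sure growth by an exact integral test, with leading term $K\log\log m$ in the source sample size $m$. For $d$-dimensional Gaussian means with at most $M$ samples per task, the worst harm is $(1+o(1))K\log\big(\sqrt d\log(1+M/\sqrt d)\big)$, uniformly in $d$ and $M$, and smooth positive priors attain it. For one source and a prior with a density, we show that finite mutual information between the task parameters makes the effect of the source converge almost surely. No lower moment of the information density suffices.

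## I. Introduction

Transfer learning uses data from source tasks to improve prediction on a target task. It can also make prediction worse, which is called *negative transfer*. Wu, Manton, Aickelin and Zhu [1], [2] studied this for online prediction with a Bayesian mixture. They expanded the regret at a fixed parameter, in the manner of Clarke and Barron [3], and traced negative transfer to a conditional prior that misses the true target parameter. Sloman et al. [4], [5] traced it to misspecified priors on nuisance parameters. In these accounts the harm comes from a mismatch between the prior and the tasks.

In this work we remove the mismatch by drawing the tasks from the learner's own prior. The source then helps on average at every sample size. For a single growing data stream, Ville's inequality [6] also shows that the correct mixture is rarely beaten by much at any time; see [7] for related results on most parameters. Transfer learning, however, has several sample sizes that vary separately, and the resulting data sets are not nested. To our knowledge, it has not been asked whether a typical draw of the tasks is safe at all of these sample sizes. A union bound limits the harm to about $K\log M$ when each of $K$ sources has at most $M$ samples, but does not show that any such harm occurs.

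Our approach borrows from two other subjects. Two sample sizes resolve the parameter space into rectangles of arbitrary shape, as in the theory of strong differentiation [8], [9] and of two-parameter martingales [10]. The dependence on dimension is suggested by sample amplification [11], [12], where $m$ and $m(1+1/\sqrt d)$ Gaussian samples are shown to be comparable experiments. Our contributions are as follows.

- For every regular family, we characterize the nondecreasing functions of the source sample size that eventually bound negative transfer under all correct priors (Theorem 1).
- For Gaussian means, we give upper and lower bounds that match to first order for all dimensions and sample budgets. The harm ranges from $K\log\log M$ to $K\log M$ (Theorem 2).
- We show that the limiting effect of the source found in [1] holds almost surely under finite mutual information, without continuity of the prior. It can fail almost surely otherwise (Theorem 3).
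- We give an elementary example in which the tasks share a known budget of effect sizes.

## II. Problem formulation and main results

There are $K\ge1$ source tasks, indexed by $i=1,\dots,K$, and a target task with index $0$. The parameter is $\theta=(\theta_0,\dots,\theta_K)\in\Lambda^{K+1}$. The source data $D_s^m$ have sizes $m=(m_1,\dots,m_K)$, and the target data $D_t^n$ have size $n=m_0$. We write $|\cdot|$ for the maximum norm and use natural logarithms. The constant $C$ may change from line to line, and never depends on the prior or the sample sizes unless we say so.

**Assumption 1 (Parametric Distributions).** Given $\theta$, all samples are independent, and those of task $i$ have density $P_{\theta_i}$.

**Assumption 2 (Regular Family).** The space $\Lambda$ is $[0,1]^d$ or $\mathbb R^d$. There are $\Lambda$-valued estimators $\hat\vartheta_k$, based on $k$ samples, such that for all $\vartheta,\vartheta'\in\Lambda$, $k\ge1$ and $r>0$,
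$$
\mathrm{KL}(P_\vartheta\|P_{\vartheta'})+\operatorname{Var}_\vartheta\log\frac{P_\vartheta}{P_{\vartheta'}}\le C|\vartheta-\vartheta'|^2,\qquad
P_\vartheta\big(\sqrt k\,|\hat\vartheta_k-\vartheta|>r\big)\le Ce^{-r/C}.
$$

Assumption 2 covers Gaussian location families. It also covers minimal exponential families whose natural parameter ranges over a compact cube in the interior of its domain.

A prior $\omega$ is any probability measure on $\Lambda^{K+1}$, and $Q=\int P_\theta\,\omega(d\theta)$ is its mixture. Let $F_\theta(m,n)$ be the divergence $\mathrm{KL}(P_\theta\|Q)$ on $(D_s^m,D_t^n)$. It is finite under Assumption 2, and nondecreasing in every sample size.

As in [1], the learner predicts the target samples sequentially under logarithmic loss, using $Q(D_t^n\mid D_s^m)$. Its expected regret is $F_\theta(m,n)-F_\theta(m,0)$. The learner that ignores the sources uses $Q(D_t^n)$ and has expected regret $F_\theta(0,n)$.

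**Definition 1 (Excess Regret).** For positive sample sizes, the excess regret caused by the sources is
$$
\Delta_\theta(m,n)=F_\theta(m,n)-F_\theta(m,0)-F_\theta(0,n)=\mathbb E_\theta\log L_{m,n},\qquad
L_{m,n}=\frac{Q(D_s^m)\,Q(D_t^n)}{Q(D_s^m,D_t^n)}. \tag{1}
$$
Negative transfer occurs when $\Delta_\theta(m,n)>0$.

The data are already averaged out in (1). Every probability statement below refers to the draw $\theta\sim\omega$, which is what we mean by a *correct prior*. Assumptions 1 and 2 are in force throughout, and all proofs are in the Appendix.

### A. Fixed Source Sample Sizes

Averaging (1) gives $\int\Delta_\theta(m,n)\,\omega(d\theta)=-I(D_s^m;D_t^n)\le0$. Ville's inequality adds a tail bound, which is our baseline.

**Proposition 1 (Fixed Sizes).** For every prior, every $m$ and every $x>0$,
$$
\omega\Big\{\theta:\ \sup_n\Delta_\theta(m,n)>x+2\Big\}\le e^{-x}.
$$

Thus no choice of $m$ is very harmful for many tasks. The exceptional set depends on $m$, however, and these sets can cover almost every task.

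### B. Almost-Sure Growth of Negative Transfer

**Theorem 1 (Integral Test).** Let $\psi:[1,\infty)\to[0,\infty)$ be nondecreasing, and put
$$
S(\psi)=\sum_{j\ge1}j^{K-1}e^{-\psi(2^j)}.
$$

(a) If $S(\psi)<\infty$, then for every prior and $\omega$-almost every $\theta$,
$$
\sup_n\Delta_\theta(m,n)\le\psi(|m|)\quad\text{for all but finitely many }m.
$$

(b) If $S(\psi)=\infty$, there is a prior such that, for $\omega$-almost every $\theta$,
$$
\Delta_\theta(m,n)-\psi(|m|)\to+\infty
$$
along a sequence of pairs $(m,n)$ in which every sample size tends to infinity.

**Remark 1.** The function $K\log\log|m|+c\log\log\log|m|$ is an eventual bound for all correct priors exactly when $c>1$. In particular,
$$
\limsup_{|m|\to\infty}\ \frac{\sup_n\Delta_\theta(m,n)}{\log\log|m|}\le K\quad\text{almost surely},
$$
with equality for some prior. Each source can add its own $\log\log|m|$ to the regret, even in the Bernoulli model.

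### C. Effect of the Dimension

The dimension does not appear in Theorem 1, but it matters for a finite sample budget $M\ge1$. Define
$$
W=W(d,M)=\sqrt d\,\log\Big(1+\frac M{\sqrt d}\Big).
$$

**Theorem 2 (Gaussian Means).** Let $P_\vartheta=\mathcal N(\vartheta,\mathbf I_d)$ and $\Lambda=\mathbb R^d$.

(a) For every prior and every $x>0$,
$$
\omega\Big\{\sup_{|m|\le M,\ n\ge1}\Delta_\theta(m,n)>K\log W+10K+x\Big\}\le e^{-x}.
$$

(b) There is a prior with a smooth, everywhere positive density such that
$$
\omega\Big\{\max_{|m|\le M,\ n\le M}\Delta_\theta(m,n)\ge K\log W-(K+1)\log\log W\Big\}=1-o(1).
$$
Here $K$ is fixed, and $o(1)$ tends to zero as $W\to\infty$, uniformly in $d$ and $M$.

**Remark 2.** Up to a constant factor, $W$ is the number of blocks of relative length $1/\sqrt d$ needed to cover the integers $1,\dots,M$. It counts the sample sizes that behave differently. Up to an additive constant, the harm per source $\log W$ equals

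- $\log\log M$ when $d$ is fixed;
- $\frac12\log d+\log\log M$ when $2\le d\le M$;
- $\log M$ when $d\ge M^2$, where the union bound over all sizes is sharp to first order.

For fixed $d$, Section III closes the gap between (a) and (b) to a term bounded in probability. We do not determine the second-order term when $d$ grows.

**Remark 3.** The priors in Theorem 2(b) are proper in the sense of [1, Def. 2], as well as correct. The harm is a property of the exact Bayes rule. By the usual mixing argument, the predictor $\frac12Q(D_t^n\mid D_s^m)+\frac12Q(D_t^n)$ is never worse than either component by more than $\log2$. Allowing for the false possibility that the tasks are independent therefore removes unbounded negative transfer, at a bounded cost.

### D. Priors with Finite Mutual Information

We now take $K=1$ and write $\theta_s=\theta_1$ and $\theta_t=\theta_0$. The expansion in [1, Thm. 3] amounts to the limit
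$$
\Delta_\theta(m,n)\to-\log f(\theta),\qquad f(\theta)=\frac{\omega(\theta_t\mid\theta_s)}{\omega(\theta_t)}, \tag{2}
$$
as $m,n\to\infty$. We determine how much integrability (2) requires when $m$ and $n$ are unrelated.

**Theorem 3 (Limiting Effect of the Source).** Let $K=1$ and $\Lambda=[0,1]^d$. Suppose that $\omega$ has a Lebesgue density whose two marginals are bounded above and away from zero.

(a) Almost surely, $\limsup_{m,n\to\infty}\Delta_\theta(m,n)\le-\log f(\theta)<\infty$.

(b) If $I(\Theta_s;\Theta_t)=\int\log f\,d\omega<\infty$, then (2) holds almost surely.

(c) There is a prior with uniform marginals, with $f\ge\frac12$, and with $\int|\log f|^\gamma d\omega<\infty$ for all $0<\gamma<1$, such that $\liminf_{m,n\to\infty}\Delta_\theta(m,n)=-\infty$ almost surely.

**Remark 4.** Finite mutual information is exactly the classical $L\log L$ condition on $f$. Part (b) rests on Cairoli's theorem [10], and part (c) adapts the idea of Saks' counterexample [9] to uniform marginals. Part (c) shows that positivity of the conditional prior is not enough for (2). Part (a) shows that, for these priors, an unbounded failure of (2) can only favor the learner.

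## III. Examples

Take any family satisfying Assumption 2 and an integer $N$. Draw $a_1,\dots,a_K$ independently and uniformly from $\{1,\dots,N\}$, and set
$$
a_0=KN+1-\sum_{i=1}^Ka_i. \tag{3}
$$
Let $\theta_i=(2^{-a_i},\frac12,\dots,\frac12)$. Viewing the first coordinate as an effect size, the learner knows the product of all the effects. Thus weak source effects imply a strong target effect.

Give task $i$ exactly $m_i=4^{a_i}$ samples, so that each effect is just becoming detectable. The source data are compatible with every label $a'$ that has $a_i'\ge a_i$ for all $i\ge1$. The target data are compatible with every label that has $a'_i\le a_i$ for all $i\ge1$. These two sets have prior masses
$$
\alpha_s=\prod_{i=1}^K\frac{N+1-a_i}{N},\qquad \alpha_t=\prod_{i=1}^K\frac{a_i}N, \tag{4}
$$
which are typically of constant order. Yet they meet only in the true label, of mass $N^{-K}$. The sources lead the learner to expect a much stronger target effect than the one that occurs.

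Lemma 2 in the Appendix makes this precise. Its part (a) gives $F_\theta(m,0)\le C-\log\alpha_s$ and $F_\theta(0,n)\le C-\log\alpha_t$. A label in the box $B(r)$ of that lemma satisfies $a_i'\ge a_i-\log_2(r+1)$ for all $i\ge0$. By (3), it also satisfies $|a'-a|\le K\log_2(r+1)$. Hence $\omega(B(r))\le CrN^{-K}$, and part (b) gives $F_\theta(m,n)\ge K\log N-C$. Therefore
$$
\Delta_\theta(m,n)\ge K\log N+\log(\alpha_s\alpha_t)-C.
$$

All sample sizes are at most $M=4^{KN}$. At these sizes the target-only regret is bounded in probability, while the sources add at least $K\log\log M-O_P(1)$ to it. For Gaussian means of fixed dimension, this matches Theorem 2(a).

## Appendix: Proofs

### A. Two Lemmas and Proposition 1

We use Ville's inequality in the following form. For two laws $Q'$ and $Q''$ of a sequence, the supremum $Y$ of $Q'/Q''$ over initial segments satisfies $Q''(Y>y)\le1/y$.

**Lemma 1.** Let $\tilde P_\theta$ be a Markov kernel, and let $Y\ge0$ satisfy $\int\tilde P_\theta(Y>y)\,\omega(d\theta)\le1/y$ for all $y>0$. Fix $x\in\mathbb R$. For $\theta$ outside a set of $\omega$-measure at most $e^{-x}$, every probability measure $P$ satisfies
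$$
\mathbb E_P\log Y\le x+2+2\,\mathrm{KL}(P\|\tilde P_\theta).
$$

*Proof.* Put $V=(\sqrt{Ye^{-x}}-1)_+$. Then $\int\tilde{\mathbb E}_\theta V\,d\omega\le\int_1^\infty e^{-x}u^{-2}du=e^{-x}$. So $\tilde{\mathbb E}_\theta V\le1$ outside a set of measure at most $e^{-x}$. For such $\theta$, the Donsker–Varadhan inequality gives $\mathbb E_P\log(1+V)\le\mathrm{KL}(P\|\tilde P_\theta)+\log2$. Finally, $\log Y\le x+2\log(1+V)$. ∎

Proposition 1 follows by taking $Y=\sup_nL_{m,n}$ and $P=\tilde P_\theta=P_\theta$.

The second lemma is a standard testing argument in the style of Schwartz [13]. Given $\theta$ and the sample sizes, let
$$
B(r)=\{\theta':\ |\theta_i'-\theta_i|\le r/\sqrt{m_i}\ \text{ for every }i\ge0\text{ with }m_i>0\}.
$$

**Lemma 2.** For every prior and every $\theta$:

(a) $F_\theta(m,n)\le-\log\omega(B(2))+C$.

(b) Fix $D>0$ and put $\omega^*=\sup_{r\ge1}r^{-D}\omega(B(r))$. Then $\mathbb E_\theta\sqrt{Q/P_\theta}\le C\sqrt{\omega^*}$ and $F_\theta(m,n)\ge-\log\omega^*-C$, where $C$ may depend on $D$.

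*Proof.* For (a), restrict the mixture to $B(2)$ and apply Jensen's inequality. On that box, the divergence between the laws of the data is at most $C$.

For (b), write $Q=\sum_{h\ge0}Q_h$. Here $Q_0$ is the contribution of $B(1)$, and $Q_h$ is that of $B(2^h)\setminus B(2^{h-1})$. Let $E_h$ be the event that the estimator of each observed task $i$ lies within $2^{h-2}/\sqrt{m_i}$ of $\theta_i$. For $h\ge1$, Assumption 2 gives
$$
P_\theta(E_h^c)\le Ce^{-2^h/C},\qquad Q_h(E_h)\le Ce^{-2^h/C}\omega(B(2^h)).
$$
Applying Cauchy–Schwarz on $E_h$ and on its complement yields
$$
\int\sqrt{P_\theta Q_h}\le Ce^{-2^h/C}\sqrt{\omega(B(2^h))}.
$$
The same bound is immediate for $h=0$. Summing over $h$ proves the first claim. The second follows from $F_\theta\ge-2\log\mathbb E_\theta\sqrt{Q/P_\theta}$. ∎

### B. Proof of Theorem 1(a)

Fix $k\in\{0,1,\dots\}^K$, put $m_i^-=2^{k_i}$, and consider the block of sizes $m_i^-\le m_i<2m_i^-$. Define a law $Q'$ for source data of sizes $2m^-$ as follows. Draw the first $m^-$ samples from $Q$. Then draw the other $m_i^-$ samples of source $i$ from $P_{\hat\vartheta}$, where $\hat\vartheta$ is the estimator computed from its first $m_i^-$ samples.

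Assumption 2 gives $\mathbb E_\theta|\hat\vartheta-\theta_i|^2\le C/m_i^-$, so the chain rule gives
$$
\mathrm{KL}(P_\theta\|Q')\le F_\theta(m^-,0)+C.
$$
By monotonicity of $F_\theta$, for every $m$ in the block and every $n$,
$$
\Delta_\theta(m,n)\le F_\theta(2m^-,n)-F_\theta(m^-,0)-F_\theta(0,n)
\le C+\mathbb E_\theta\log\frac{Q'(D_s^{2m^-})\,Q(D_t^n)}{Q(D_s^{2m^-},D_t^n)}.
$$

Apply Ville's inequality and Lemma 1 to the supremum over $n$ of the last ratio. The probability that $\Delta_\theta(m,n)>\psi(2^{|k|})$ for some $m$ in the block and some $n$ is then at most $Ce^{-\psi(2^{|k|})}$. There are at most $K(j+1)^{K-1}$ vectors $k$ with $|k|=j$. Since $\psi(|m|)\ge\psi(2^{|k|})$ on the block, the Borel–Cantelli lemma finishes the proof. ∎

### C. Proof of Theorem 1(b)

We repeat a weighted version of the example at finer and finer scales.

*Step 1: The prior.* For a vector $a=(a_1,\dots,a_K)$ of positive integers, put $v(a)=e^{-\psi(4^{|a|})}\le1$. Call $a$ admissible if $v(a)\ge2^{-|a|/2}$.

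For every $N$, the sum of $v(a)$ over admissible $a$ with all entries at least $N$ is infinite. Indeed, $\sum_jj^{K-1}e^{-\psi(4^j)}=\infty$ by monotonicity. For $j\ge N$, at least $(j-N+1)^{K-1}$ vectors with entries at least $N$ have $|a|=j$. The inadmissible vectors have finite total weight.

We construct independent, finitely supported random vectors $\xi_1,\xi_2,\dots$ with coordinates $0,\dots,K$. Suppose the laws of $\xi_1,\dots,\xi_{l-1}$ are given, and call their sum the history at stage $l$. Make the following choices.

- Let $w_l$ be the smallest probability of a possible value of $(\xi_1,\dots,\xi_{l-1})$, with $w_1=1$. Put $z_l=e^l/w_l^2$.
- Let $8\delta_l$ be the smallest gap between distinct possible values of any one coordinate of the history, with $\delta_1=1/8$.
- Choose an integer $N_l$ with $2^{N_l/2}\ge4(z_l+1)/\delta_l$. In particular, $2^{-N_l}\le\delta_l/4$.
- Choose a finite set $A_l$ of admissible vectors, with entries at least $N_l$ and total weight in $[z_l,z_l+1]$. Let $q_l$ be the distribution on $A_l$ proportional to $v$.

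For $a\in A_l$, put $a_0=(K+1)\max_{a'\in A_l}|a'|-\sum_{i=1}^Ka_i$. Then $a_0\ge|a|$, where $|a|$ still denotes the maximum over the source coordinates. With probability $1/3$ each, let $\xi_l$ be of one of three types:
$$
\text{I: }(\delta_l,0,\dots,0),\qquad
\text{II: }(0,\delta_l,\dots,\delta_l),\qquad
\text{III: }(2^{-a_0},\dots,2^{-a_K})\ \text{ with }a\sim q_l.
$$

Every coordinate of $\xi_l$ can be zero, so $\delta_{l+1}$ is at most one eighth of any positive entry that $\xi_l$ can have. Consequently, in each coordinate:

- the stages from $l$ onward add at most $2\delta_l$;
- the stages after $l$ add at most one quarter of any such positive entry.

Put $u=\sum_l\xi_l$ and $\theta_i=(\frac12+u_i,\frac12,\dots,\frac12)$. Let $\omega$ be the law of $\theta$.

*Step 2: Good stages.* Define
$$
\rho_l(a)=\sum_{a'\in A_l}q_l(a')\,2^{-|a'-a|/K}\ge q_l(a).
$$
We have $\sum_{a\in A_l}\rho_l(a)\le c_K:=\sum_{k\in\mathbb Z^K}2^{-|k|/K}$. Hence the labels with $\rho_l(a)>2c_Kq_l(a)$ have $q_l$-mass at most $1/2$.

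Call stage $l$ good if it has type III and $\rho_l(a)\le2c_Kq_l(a)$. Stages are good independently, each with probability at least $1/6$, so almost surely infinitely many are good. Fix a realization and a good stage $l$, and drop the index $l$ from $w,z,\delta,N,q,\rho$. Take $m_i=4^{a_i}$ for $0\le i\le K$.

*Step 3: The two marginal terms.* Consider another realization with the same first $l-1$ stages and type I at stage $l$. Each of its source coordinates is within $2\cdot2^{-a_i}$ of $u_i$. These realizations have probability at least $w/3$. Type II gives the same conclusion for the target coordinate. By Lemma 2(a),
$$
F_\theta(m,0)+F_\theta(0,n)\le-2\log w+C. \tag{5}
$$

*Step 4: The joint term.* We claim that
$$
\omega(B(r))\le3r\rho(a)\qquad\text{for all }r\ge1. \tag{6}
$$
Admissibility and the choice of $N$ give $q(a)\ge2^{-|a|/2}/(z+1)\ge(4/\delta)2^{-|a|}$. So (6) is trivial when $r>\delta2^{|a|}/4$.

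Now let $r\le\delta2^{|a|}/4$, and let $\xi'$ be a realization whose parameter lies in $B(r)$. Suppose that coordinate $i$ satisfies $r2^{-a_i}\le\delta/4$. The two histories then agree in that coordinate, since otherwise $|u_i'-u_i|\ge8\delta-2\delta$. It follows that
$$
\xi'_{l,i}\le(r+2)2^{-a_i}<\delta.
$$
This applies to $i=0$ and to a source with $a_i=|a|$. Hence $\xi_l'$ has type III, with some label $a'$.

For any other coordinate, $2^{-a_i'}\le\delta/4<r2^{-a_i}$. Thus $a_i'\ge a_i-\log_2(r+2)$ for all $i\ge0$. The two labels have the same sum over $0\le i\le K$, so $|a'-a|\le K\log_2(r+2)$. Such labels have $q$-mass at most $(r+2)\rho(a)$, which proves (6).

Since the stage is good, Lemma 2(b) with $D=1$ gives
$$
F_\theta(m,n)\ge-\log q(a)-C\ge\psi(|m|)+\log z-C.
$$
Subtracting (5) yields $\Delta_\theta(m,n)\ge\psi(|m|)+l-C$. All sample sizes are at least $4^{N_l}$, which tends to infinity. ∎

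### D. Proof of Theorem 2(a)

Let $\varphi_s$ be the density of $\mathcal N(0,\mathbf I_d/s)$. By sufficiency, we may replace the source data in $L_{m,n}$ by the sample means $X=(X_1,\dots,X_K)$. The error $X_i-\theta_i$ has density $\varphi_{m_i}$.

*Step 1: Envelopes.* Consider an interval $[u,v]$ with $v\le u(1+1/\sqrt d)$. Let $\varphi^+$ and $\varphi^-$ be the supremum and infimum of $\varphi_s$ over $s\in[u,v]$, and let $c^\pm$ be their integrals.

The score $\partial_s\log\varphi_s(z)=d/(2s)-\|z\|_2^2/2$ has mean zero and variance $d/(2s^2)$ under $\varphi_s$. Therefore
$$
\int\!\!\int_u^v|\partial_s\varphi_s(z)|\,ds\,dz\le\sqrt{d/2}\,\log(v/u)\le1/\sqrt2.
$$
It follows that $c^+\le1+1/\sqrt2$ and $1-1/\sqrt2\le c^-\le1$, so $c^+/c^-<6$. Also, for $k\in[u,v]$,
$$
\mathrm{KL}\Big(\varphi_k\,\Big\|\,\frac{\varphi^-}{c^-}\Big)
\le\int_u^v\mathbb E_{\varphi_k}|\partial_s\log\varphi_s|\,ds
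\le\frac d2\Big(\frac{v-u}u\Big)^2+\sqrt{\frac d2}\,\frac{v-u}u<2. \tag{7}
$$

*Step 2: One block.* Choose one such interval for each source. Let $P_\theta^\pm$ be the law in which each error $X_i-\theta_i$ has the corresponding density $\varphi^\pm/c^\pm$ and the target samples are unchanged. Let $Q^\pm$ be the mixtures of these laws under $\omega$. For every $m$ in the product of the intervals, we have the pointwise bound
$$
L_{m,n}\le6^KY,\qquad Y=\sup_n\frac{Q^+(X)\,Q(D_t^n)}{Q^-(X,D_t^n)}.
$$
Ville's inequality applies to $Y$ under $Q^-$. Use Lemma 1 with $\tilde P_\theta=P_\theta^-$, together with (7). Outside a set of measure $e^{-x'}$, for all these $m$ and all $n$,
$$
\Delta_\theta(m,n)\le K\log6+x'+2+4K.
$$

*Step 3: Counting blocks.* Cover $\{1,\dots,M\}$ by intervals with left endpoints $u_1=1$ and $u_{j+1}=\lfloor u_j(1+1/\sqrt d)\rfloor+1$. Since $u_{j+1}-u_j\ge\max(1,u_j/\sqrt d)$,
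$$
\sqrt d+u_{j+1}\ge(\sqrt d+u_j)\Big(1+\frac1{2\sqrt d}\Big)\ge(\sqrt d+u_j)\,e^{1/(3\sqrt d)}.
$$
Hence at most $1+3W\le5W$ intervals are needed, because $W\ge\log2$. Take $x'=x+K\log(5W)$ and a union bound over the products of intervals. The result follows from $K\log30+4K+2\le10K$. ∎

### E. Proof of Theorem 2(b)

We replace the effect sizes of the example by random codebooks, which become detectable at sharply defined sample sizes. Let $W$ be large, and put
$$
y=(K+4)\log W,\qquad \gamma=4y\sqrt d,\qquad N=\Big\lfloor\frac{W}{K(40y+1)}\Big\rfloor,\qquad \kappa(t)=\frac d2\log(1+t).
$$

*Step 1: Sample sizes.* Set $t_0=0$, and let $t_{a+1}$ be the least integer with $1+t_{a+1}\ge(1+t_a)e^{40y/\sqrt d}$. Then $\kappa(t_{a+1})\ge\kappa(t_a)+5\gamma$. Also,
$$
\sqrt d+t_{a+1}\le(\sqrt d+t_a)e^{40y/\sqrt d}+1\le(\sqrt d+t_a)e^{(40y+1)/\sqrt d}.
$$
It follows that $1\le t_a\le M$ for $1\le a\le KN$.

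*Step 2: Codebooks.* For $1\le b\le KN$, let $\pi_b$ be uniform on $J_b=\lceil e^{\kappa(t_b)+2\gamma}\rceil$ independent $\mathcal N(0,\mathbf I_d)$ points. Let $g_{b,t}=\pi_b*\varphi_t$, and let $g_{\infty,t}$ be the density of $\mathcal N(0,(1+1/t)\mathbf I_d)$. Define
$$
\iota_t(\vartheta,X)=\log\frac{\varphi_t(X-\vartheta)}{g_{\infty,t}(X)}.
$$
If $\vartheta$ is standard Gaussian and $X-\vartheta$ is independent noise with density $\varphi_t$, then $\iota_t-\kappa(t)$ is half the difference of two $\chi^2_d$ variables. The bound $\Pr(|\chi_d^2-d|\ge2\sqrt{dy}+2y)\le2e^{-y}$ of [14, Lemma 1] therefore gives
$$
\Pr(|\iota_t-\kappa(t)|\ge\gamma)\le4e^{-y}. \tag{8}
$$

Fix $t=t_a$. For $b\ge a$ we use the soft-covering argument of [15], [16]. Split each term $\varphi_t(X-\vartheta)$ of $g_{b,t}$ according to whether $\iota_t\le\kappa(t)+\gamma$. At each $X$, the average of the truncated terms has variance at most $e^{\kappa(t)+\gamma}g_{\infty,t}(X)^2/J_b$ over the codebook. The other terms are controlled by (8). Hence
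$$
\mathbb E\,\mathrm{TV}(g_{b,t},g_{\infty,t})\le4e^{-y}+\tfrac12e^{-\gamma/2}\le5e^{-y}.
$$

For $b<a$, consider the set of $X$ at which some point $\vartheta$ of $\pi_b$ has $\iota_t(\vartheta,X)>\kappa(t)-\gamma$. Its $g_{\infty,t}$-probability is at most $J_be^{-\kappa(t)+\gamma}\le2e^{-2\gamma}$. By (8), its complement has expected $g_{b,t}$-probability at most $4e^{-y}$. Hence
$$
\mathbb E\big[1-\mathrm{TV}(g_{b,t},g_{\infty,t})\big]\le5e^{-y}.
$$

There are at most $W^2$ pairs $(a,b)$, so some choice of codebooks makes all these quantities at most $5W^{-K-2}$. Fix that choice and put $\eta=10W^{-K-2}$. The triangle inequality gives
$$
\mathrm{TV}(g_{b,t_a},g_{a,t_a})\le\eta\quad(b\ge a),\qquad
\mathrm{TV}(g_{b,t_a},g_{a,t_a})\ge1-\eta\quad(b<a). \tag{9}
$$

*Step 3: A finitely supported prior.* Draw a label $a=(a_0,\dots,a_K)$ as in (3), and then draw $\theta_i\sim\pi_{a_i}$ independently. Condition on $a$, and use the sizes $m_i=t_{a_i}$ for $0\le i\le K$. At these sizes, the $K+1$ sample means have density $p_b=\prod_ig_{b_i,t_{a_i}}$ under label $b$. Their mixture is $p=N^{-K}\sum_bp_b$. Probabilities and expectations in this step are under $p_a$.

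Every label $b\ne a$ has some $b_i<a_i$, so $\int\min(p_a,p_b)\le\eta$ by (9). Thus $\sum_{b\ne a}p_b>p_a$ has probability at most $N^K\eta$. Outside this event, $p\le2N^{-K}p_a$.

Recall $\alpha_s$ and $\alpha_t$ from (4).

- The source marginal of $p$ is at least $\alpha_s$ times the average source marginal of the labels with $b_i\ge a_i$ for all $i\ge1$. By (9), this average is within $K\eta$ of the source marginal of $p_a$ in total variation.
- The target marginal of $p$ is at least $\alpha_t$ times the average target marginal of the labels with $b_i\le a_i$ for all $i\ge1$. These labels have $b_0\ge a_0$, so this average is within $\eta$ of the target marginal of $p_a$.

For any two densities, the set $\{g'<g/2\}$ has $g$-probability at most $2\,\mathrm{TV}(g,g')$. Consequently,
$$
L_{m,n}\ge\ell_a:=N^K\alpha_s\alpha_t/8
$$
outside an event of probability at most $\beta=(N^K+2K+2)\eta=O(W^{-2})$.

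On that event we use $1/L_{m,n}\le N^{2K}p/p_a$, which holds everywhere. Markov's inequality gives $\mathbb E[(\log^+(p/p_a))^2]\le2$. So the shortfall $U=(\log\ell_a-\log L_{m,n})_+$ satisfies
$$
\mathbb EU\le3K\beta\log N+\sqrt{2\beta}=o(1).
$$
Now $\Delta_\theta(m,n)\ge\log\ell_a-\mathbb E_\theta U$, and the average of $\mathbb E_\theta U$ over $\theta$ given $a$ is $\mathbb EU$. Hence $\Delta_\theta(m,n)\ge\log\ell_a-1$ with prior probability $1-o(1)$.

Also, $\alpha_s\alpha_t\ge(\log W)^{-1/2}$ with probability $1-o(1)$, and $\log N=\log W-\log\log W-O(1)$. Therefore, with probability $1-o(1)$,
$$
\Delta_\theta(m,n)\ge K\log W-(K+\tfrac12)\log\log W-O(1). \tag{10}
$$

*Step 4: Smoothing.* Convolve the prior with $\mathcal N(0,\sigma^2\mathbf I)$. Fix an atom $\theta$, a vector $z$, and sample sizes at most $M$. As $\sigma\to0$, the excess regret of the smoothed prior at $\theta+\sigma z$ converges to $\Delta_\theta(m,n)$. This follows from dominated convergence, since the densities of the sample means are finite Gaussian mixtures whose logarithms have a common quadratic bound.

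For large $W$, the right side of (10) strictly exceeds $K\log W-(K+1)\log\log W$. A sufficiently small $\sigma$ therefore gives the required prior. ∎

### F. Proof of Theorem 3

We use two classical results.

*Cairoli's theorem* [10]. Let $(\mathcal F_m)$ and $(\mathcal G_n)$ be independent filtrations, and suppose $\mathbb E|g|\log^+|g|<\infty$. Then $\mathbb E[g\mid\mathcal F_m\vee\mathcal G_n]$ converges almost surely to $\mathbb E[g\mid\mathcal F_\infty\vee\mathcal G_\infty]$ as $m,n\to\infty$. The supremum of its absolute value exceeds $y$ with probability at most $C_g/y$.

*The strong density theorem* [8]. Almost every point of a measurable subset of Euclidean space is a density point with respect to axis-parallel boxes of vanishing diameter.

*Parts (a) and (b).* Let $\mu$ be the product of the marginals of $\omega$, so that $d\omega=f\,d\mu$. If $\Theta\sim\mu$, the two data streams are independent, and
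$$
G_{m,n}:=1/L_{m,n}=\mathbb E[f(\Theta)\mid D_s^m,D_t^n].
$$
The estimators in Assumption 2 are strongly consistent, so the complete data determine $\Theta$. Apply Cairoli's theorem to $\min(f,j)$ and let $j\to\infty$. For $\mu$-almost every $\theta$, this gives $\liminf G_{m,n}\ge f(\theta)$, $P_\theta$-almost surely.

To take expectations, we need uniform integrability of the negative part of $\log G_{m,n}$. For $\omega$-almost every $\theta$, there is a rational $c>0$ such that $\theta$ is a strong density point of $A=\{f\ge c\}$. Put $v=(mn)^{-d/2}$. The bounds on the marginals give, for large $m$ and $n$,
$$
\mu(A\cap B(1))\ge v/C,\qquad \mu(B(r))\le Cr^{2d}v\quad(r\ge1),
$$
where $C$ may now depend on those bounds.

Let $\lambda(\theta')=P_{\theta'}/P_\theta$ be the likelihood ratio of the data, so that $G_{m,n}=\int f\lambda\,d\mu\big/\int\lambda\,d\mu$. Jensen's inequality gives
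$$
-\log G_{m,n}\le-\log c+\log\frac{\int\lambda\,d\mu}{\mu(A\cap B(1))}-\frac1{\mu(A\cap B(1))}\int_{A\cap B(1)}\log\lambda\,d\mu.
$$
By Lemma 2(b), applied to $\mu$ with $D=2d$, the ratio in the second term has a bounded moment of order $1/2$. By Assumption 2, the last term has a bounded second moment. Hence the negative part of $\log G_{m,n}$ is bounded in $L^2(P_\theta)$. Fatou's lemma, along any sequence with $m,n\to\infty$, gives $\liminf\mathbb E_\theta\log G_{m,n}\ge\log f(\theta)$. This proves (a).

If $\int f\log f\,d\mu<\infty$, Cairoli's theorem applies to $f$ itself. For almost every $\theta$, we then have $G_{m,n}\to f(\theta)$ almost surely and $\mathbb E_\theta\log^+\sup_{m,n}G_{m,n}<\infty$. The reverse Fatou lemma supplies the opposite inequality and proves (b).

*Part (c).* For $l\ge l_0$, put $k_l=\lceil l\log^2l\rceil$ and $\tau_l=\log\log l$. Choose $l_0\ge3$ so large that $\sum_l\tau_l/k_l\le1/2$.

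Expand the first coordinates of $\theta_s$ and $\theta_t$ in the mixed radix $k_{l_0},k_{l_0},k_{l_0+1},k_{l_0+1},\dots$. Denote the two digits in base $k_l$ by $b_l,b_l'$ for the source and by $c_l,c_l'$ for the target. Under Lebesgue measure, all digits are independent and uniform. Define
$$
T_l=\tau_lk_l\,\mathbf 1\{b_l'=c_l,\ c_l'=b_l\},\qquad T=\sum_lT_l,\qquad f=1-\sum_l\frac{\tau_l}{k_l}+T,
$$
and set $f=1$ on the null set where $T$ is infinite. Given either task's parameter, $T_l$ has mean $\tau_l/k_l$. So $f\ge1/2$ is a density with uniform marginals.

For $0<\gamma<1$, the function $\phi(u)=\log^\gamma(1+u)$ is increasing, concave and subadditive. Independence of the $T_l$ under Lebesgue measure gives
$$
\mathbb E[T\phi(T)]\le\sum_l\frac{\tau_l}{k_l}\phi(\tau_lk_l)+\mathbb ET\cdot\phi(\mathbb ET)<\infty.
$$
Thus $\int|\log f|^\gamma d\omega<\infty$.

Put $\alpha_l=|b_l'-c_l|+1$ and $\beta_l=|c_l'-b_l|+1$. These variables are independent, and each takes every positive integer value up to $k_l/2$ with probability at least $1/k_l$. So the event $\alpha_l\beta_l\le k_l$ has probability at least $(\log k_l)/(Ck_l)$. These events are independent over $l$, and their probabilities have infinite sum. Infinitely many therefore occur for Lebesgue-almost every $\theta$, and hence for $\omega$-almost every $\theta$.

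Fix such an $l$ and put $\varepsilon=\prod_{j=l_0}^lk_j^{-2}$. Replace $b_l'$ by $c_l$ and $c_l'$ by $b_l$, and let all later digits vary. This describes a square of side $\varepsilon$ on which $f\ge\tau_lk_l$. The square lies within $\alpha_l\varepsilon$ of the source coordinate and within $\beta_l\varepsilon$ of the target coordinate.

Take $m=\lceil(\alpha_l\varepsilon)^{-2}\rceil$ and $n=\lceil(\beta_l\varepsilon)^{-2}\rceil$. Both are at least $k_l^2$, and the projection of $B(2)$ onto the two first coordinates contains the square. Hence
$$
\omega(B(2))\ge\tau_lk_l\,\varepsilon^2(mn)^{-(d-1)/2}\ge\tau_l\,(mn)^{-d/2}.
$$
Lemma 2(a) gives $F_\theta(m,n)\le\frac d2\log(mn)-\log\tau_l+C$. Since the marginals are uniform, Lemma 2(b) gives $F_\theta(m,0)+F_\theta(0,n)\ge\frac d2\log(mn)-C$. Therefore $\Delta_\theta(m,n)\le C-\log\tau_l$, which tends to $-\infty$. ∎
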